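# Deep Filter Banks Match Any Finite-Memory Summary of Gaussian ARMA Data on Low-Degree Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost when a time series is summarized by linear autoregressive filters instead of an arbitrary recurrent model. The input is a stable and invertible Gaussian ARMA process with $d$ states. The competitor is any recursive algorithm that keeps $S$ bits, and it may be nonlinear, time-varying and randomized. For all $r,\varepsilon,\gamma$, we show that it is matched by a stack of $r$ stable time-invariant filter banks with $O_{r,\varepsilon,\gamma}((S+d)^{1+\gamma})$ filters in total. The banks are joined by memoryless polynomial maps and receive the input together with independent noise. On every polynomial functional of the past of degree at most $r$, the stack has mean squared error at most that of the competitor plus $\varepsilon$ times the variance. The size does not depend on any time scale, and its exponent cannot be lowered below $1$. The main step is an inverse theorem: the roughly $S^r$ polynomials that $S$ bits can predict are approximately generated by almost linearly many. The result is an existence theorem. The poles depend on the competitor, and the constant is not explicit.

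## 1 Introduction

This paper compares filter banks with all recurrent models that have a given amount of memory. Farahmand et al. [2017] proposed the Random Projection Filter Bank (RPFB), a set of stable autoregressive filters followed by a static estimator, as a cheap substitute for recurrent neural networks on small devices. Their guarantee concerns targets that are themselves linear filters. They asked about nonlinear targets and about variants of the bank suited to them. The underlying question is whether nonlinear feedback makes better use of memory than linear feedback does.

Universality theorems do not answer it. Linear recurrences with static nonlinearities approximate broad classes of causal maps [Boyd and Chua, 1985; Wang and Xue, 2023; Orvieto et al., 2024], but their size is not bounded by the memory of a competing model. Galanti et al. [2026] distill Lipschitz nonlinear systems into linear predictors, with an error that depends on the complexity of a linear observer. For linear targets, Andersson and Yehudayoff [2025] relate the space needed for exact convolution to rationality, and Song [2026] bounds nonlinear recurrences through their first Wiener chaos. The closest result in spirit is that turnstile streaming algorithms can be replaced by linear sketches [Li et al., 2014]. It concerns functions that ignore the order of the stream. In the other direction, layered linear recurrences have known limitations on state-tracking problems [Merrill et al., 2024; Shakerinava et al., 2026], so some restriction on the targets should be expected.

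Our main result is Theorem 1. For Gaussian ARMA inputs with $d$ states and targets of degree at most $r$, any $S$-bit algorithm is matched, up to a small additive error, by $r$ layers of linear filters of total size $O((S+d)^{1+\gamma})$. One stack serves all these targets at once. It alternates linear recurrences with memoryless maps, as deep state-space models do [Gu et al., 2022], and it uses auxiliary input noise. Corollary 2 extends the guarantee to every target of finite average sensitivity, including Lipschitz functionals of the innovations.

The proof has two components. The first is an inverse theorem for Gaussian polynomials (Proposition 7). In degree one, $S$ bits can predict only $O(S)$ orthogonal directions. This is the Gaussian form of Chang's lemma [Chang, 2002; Impagliazzo et al., 2014], and it resembles the capacity bounds for reservoirs [Jaeger, 2002; Dambre et al., 2012]. In degree $r$ there can be order $S^r$ such directions, and we show that almost all of them come from products of lower-degree ones. Regularity lemmas for Gaussian polynomials [De and Servedio, 2014; Kane, 2017] have a related aim, but their number of pieces grows rapidly with the number of polynomials. The second component turns the generators into recursive filters, using the invariant subspace theorem of Pontryagin [1944] in the fixed-point form of Fan [1963].

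## 2 Summaries of Time Series Data

Let $(W_t)_{t\in\mathbb Z}$ be independent standard Gaussian vectors in $\mathbb R^p$. The observed series is the stationary solution of

$$\zeta_t=A\zeta_{t-1}+BW_t,\qquad X_t=C\zeta_{t-1}+DW_t,\qquad \zeta_t\in\mathbb R^d. \tag{1}$$

We assume that $D$ is invertible and that $A$ and $A-BD^{-1}C$ are *stable*, meaning that their spectral radii are below $1$. They may be arbitrarily close to $1$. White noise is the case $d=0$.

A *task* is a square-integrable function $Y$ of $X_0,X_{-1},\dots$, or equivalently of $W_0,W_{-1},\dots$. Its shift to time $t$ is $Y_t$. It has *degree at most $r$* if it is an $L^2$ limit of polynomials of degree at most $r$. These are the Volterra functionals of order $r$, with no restriction on their memory. If $Y=\sum_jY^{(j)}$ is the Wiener chaos expansion, the *average sensitivity* of $Y$ is

$$\Lambda(Y)=\sum_j j\,\|Y^{(j)}\|_2^2=\mathbb E\|\nabla_WY\|^2 .$$

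In particular, $\Lambda(Y)\le1$ if $Y$ is $1$-Lipschitz under $\ell^2$ perturbations of $W$.

**Definition 1.** An *$S$-bit summary* is a sequence $s_t=f_t(s_{t-1},X_t,R)$, $t\ge1$, taking values in a set of size $2^S$, with $s_0$ fixed. The $f_t$ are arbitrary measurable maps, and $R$ is a random seed independent of $X$. Its error on a task is

$$\operatorname{err}_s(Y)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\big|Y_t-\mathbb E[Y_t\mid s_t,R]\big|^2 .$$

The clock, the seed and all computation are free, and the readout is optimal for each task. A recurrent network with a finite-precision state is an example. Two simple summaries show what a matching filter bank has to do.

**Example 1 (one layer is not enough).** Let $X$ be scalar white noise, and consider the running energy

$$Y_t=aY_{t-1}+\sqrt{(1-a^2)/2}\,(X_t^2-1),\qquad 0<a<1,$$

which has variance $1$. Clipping and rounding this recursion gives error below $0.01$ with $O(\log\frac2{1-a})$ bits. The conditional expectation of $Y_t$ given any $n$ linear features has variance at most $n(1-a^2)$. An RPFB therefore needs exponentially many filters in $S$, whatever its readout.

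**Example 2 (a linear readout is not enough).** Store the last $w=\lfloor S/b\rfloor$ samples of white noise with $b$ bits each. If $b$ is large in terms of $r$, every combination of the $\binom wr$ multilinear monomials of degree $r$ is predicted with small relative error. A linear readout needs $\binom wr$ features to do the same.

## 3 Deep Filter Bank

Let $(\xi_t)$ be independent standard Gaussian vectors of some finite dimension, independent of $X$. A *filter bank of depth $r$* is the stationary solution $\phi_t=(\phi^1_t,\dots,\phi^r_t)$ of

$$\phi^j_t=F_j\phi^j_{t-1}+g_j\big(X_t,\xi_t,\phi^1_{t-1},\dots,\phi^{j-1}_{t-1}\big),\qquad j=1,\dots,r, \tag{2}$$

where each $F_j$ is a stable matrix. Give weight $1$ to the coordinates of $X_t$ and $\xi_t$, and weight $i$ to those of $\phi^i$. We require $g_j$ to be a polynomial map of weighted degree at most $j$. The *number of filters* is the dimension of $\phi_t$. The error on a task is

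$$\operatorname{err}_\phi(Y)=\min_h\ \mathbb E|Y_t-h(\phi_t)|^2,$$

where $h$ ranges over polynomials of weighted degree at most $r$. Fitting $h$ is a linear least-squares problem.

*Remark* 1. All feedback in (2) is linear and time-invariant. If $F_j$ is diagonalizable, layer $j$ is a bank of filters $1/(1-az^{-1})$ with complex poles $a$, as in RPFB.

*Remark* 2. We count real coordinates for the bank and bits for the summary. Every coordinate of $\phi_t$ has degree at most $r$ in the Gaussian inputs, so the bank cannot pack digits into a real number. Remark 3 makes this quantitative.

## 4 Theoretical Guarantees

**Theorem 1.** *For every integer $r\ge1$ and all $\varepsilon,\gamma\in(0,1)$ there is a constant $c=c(r,\varepsilon,\gamma)$ with the following property. For every process (1) and every $S$-bit summary $s$ of it, with $S\ge1$, there is a filter bank $\phi$ of depth $r$ with at most $c\,(S+d)^{1+\gamma}$ filters such that*

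$$\operatorname{err}_\phi(Y)\le\operatorname{err}_s(Y)+\varepsilon\operatorname{Var}(Y)$$

*for every task $Y$ of degree at most $r$.*

The constant does not depend on the input dimension $p$, the matrices in (1), or the memory length of the task.

**Corollary 2.** *In the same setting, there is a filter bank of depth $\lceil64/\varepsilon^2\rceil$ with at most $c(\varepsilon,\gamma)(S+d)^{1+\gamma}$ filters such that $\operatorname{err}_\phi(Y)\le\operatorname{err}_s(Y)+\varepsilon\Lambda(Y)$ for every task $Y$.*

*Proof.* Apply Theorem 1 with $r=\lceil64/\varepsilon^2\rceil$ and $\varepsilon/2$. Write $Y=Y'+Y''$, where $Y'$ collects the chaoses of order at most $r$. Then $\|Y''\|_2^2\le\Lambda(Y)/r$ and $\operatorname{Var}Y\le\Lambda(Y)$. Since $Y''$ is orthogonal to every readout, $\operatorname{err}_\phi(Y)=\operatorname{err}_\phi(Y')+\|Y''\|_2^2$. Also $\operatorname{err}_s(Y')^{1/2}\le\operatorname{err}_s(Y)^{1/2}+\|Y''\|_2$. The total loss is at most $(\varepsilon/2+4/\sqrt r)\Lambda(Y)$. ∎

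*Remark* 3. For small $\varepsilon$, at least $\Omega_r(S)$ filters are necessary. In Example 2 take $b$ to be a large constant, and take the $w$ stored samples as tasks. With probability at least $1/2$, the $w$ readouts of a matching bank get nine tenths of the signs right. They must therefore realize $2^{\Omega(w)}$ sign patterns. But $w$ polynomials of degree $r$ in $n\le w$ variables realize at most $(8erw/n)^n$ patterns [Pollack and Roy, 1993].

Section 4.1 records what the summary knows in a family of operators. Section 4.2 develops a decomposition of large tensors, which Section 4.3 uses to prove the inverse theorem. Section 4.4 builds the bank. Throughout, $[V]$ denotes the orthogonal projection onto a closed subspace $V$.

### 4.1 Gain Operators

Write $W=r^{-1/2}(W^1+\dots+W^r)$, where the $W^\ell$ are independent standard white noises, independent of $R$. Let $\mathcal H=\ell^2(\mathbb N_0\times\{1,\dots,p\})$. For $J\subseteq\{1,\dots,r\}$ let $\mathcal H_J=\mathcal H^{\otimes J}$, with $\mathcal H_\emptyset=\mathbb R$. A tensor $q\in\mathcal H_J$ defines

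$$q[t]=\sum_{(k_\ell,i_\ell)_{\ell\in J}}q\big((k_\ell,i_\ell)_\ell\big)\prod_{\ell\in J}W^\ell_{t-k_\ell}(i_\ell).$$

We have $\mathbb E\,q[t]^2=\|q\|^2$, and $(q\otimes q')[t]=q[t]\,q'[t]$ for disjoint index sets. Separating the factors of lag zero gives

$$q[t]=\sum_\alpha m_\alpha(t)\,(\Delta_\alpha q)[t-1]. \tag{3}$$

Here $\alpha$ consists of a set $T(\alpha)\subseteq J$ and coordinates $(i_\ell)_{\ell\in J\setminus T(\alpha)}$. The monomial is $m_\alpha(t)=\prod_{\ell\in J\setminus T(\alpha)}W^\ell_t(i_\ell)$, and $\Delta_\alpha$ maps $\mathcal H_J$ to $\mathcal H_{T(\alpha)}$. The map $q\mapsto(\Delta_\alpha q)_\alpha$ is unitary. We write $\Delta_J$ for the single term with $T(\alpha)=J$. It lowers every lag by one, so its powers tend to zero strongly.

Let $\mathcal G^J_t$ be generated by $s_t$, $\zeta_t$, $R$ and the entire sequences $W^\ell$ with $\ell\notin J$. Define $0\preceq G^t_J\preceq I$ by

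$$\langle q,G^t_Jq\rangle=\mathbb E\big(\mathbb E[q[t]\mid\mathcal G^J_t]\big)^2 .$$

Fix a sequence of horizons along which the time averages of $G_J^t$ converge weakly for every $J$. The limits $G_J$ are the *gain operators*. All time averages below are taken along this sequence.

**Lemma 3.**

*(a) $\operatorname{tr}G_{\{\ell\}}\le2(S+d)$ for each $\ell$.*

*(b) $G_J\preceq\sum_\alpha\Delta_\alpha^*G_{T(\alpha)}\Delta_\alpha$.*

*(c) Let $\emptyset\ne J\subseteq J_*$, and let $\Pi$ be a finite-rank projection in $\mathcal H_J$. Let $\Psi$ be a function of the pasts of $(W^\ell)_{\ell\in J_*\setminus J}$ whose values are linear maps $\mathbb R^N\to\operatorname{ran}\Pi$. Suppose that $\|\Psi\|_{\rm op}\le\beta$ and $\mathbb E\|\Psi\|_{\rm HS}^2\le1$. Let $\Psi_1$ be its chaos component of degree exactly one in each of these noises. Let $b_1,\dots,b_N\in\mathcal H_{J_*}$ be the coefficient tensors of the columns of $\Psi_1$. Then for all $w_1,\dots,w_N\in\mathcal H_{J_*}$ and $\rho\in(0,1)$,*

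$$\Big|\sum_i\langle b_i,G_{J_*}w_i\rangle\Big|\le\Big(\sum_i\langle w_i,G_{J_*}w_i\rangle\Big)^{1/2}\Big(\rho^{1-r}\beta\sqrt{\operatorname{tr}(\Pi G_J)}+\rho^2\Big).$$

*Proof.* It suffices to prove each bound at a fixed time and then average, using Cauchy–Schwarz for (c).

(a) Given the other noises, $\zeta_t$ reveals at most $d$ linear functionals of $W^\ell$. They contribute at most $d$ to the trace. Any finite orthonormal family orthogonal to them gives a standard Gaussian vector $g$ that is independent of $\zeta_t$, $R$ and the other noises. Condition on the latter. Jensen's inequality for $e^{\langle u,g\rangle}$ gives

$$\|\mathbb E[g\mid s_t=\sigma]\|^2\le2\ln\big(1/\mathbb P(s_t=\sigma)\big).$$

The average over $\sigma$ is at most $2S\ln2$.

(b) The field $\mathcal G^J_t$ is contained in the one generated by $\mathcal G^J_{t-1}$ and $(W^\ell_t)_{\ell\in J}$. The $m_\alpha(t)$ are orthonormal, and they are independent of $\mathcal G^J_{t-1}$ and the earlier noise jointly. By (3),

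$$\langle q,G^t_Jq\rangle\le\sum_\alpha\mathbb E\big(\mathbb E[(\Delta_\alpha q)[t-1]\mid\mathcal G^J_{t-1}]\big)^2.$$

Now use $\mathcal G^J_{t-1}\subseteq\mathcal G^{T(\alpha)}_{t-1}$.

(c) Put $y_i=\mathbb E[w_i[t]\mid\mathcal G^{J_*}_t]$. Put $z=\sum_u u[t]\,u$, where $u$ runs over an orthonormal basis of $\operatorname{ran}\Pi$. At time $t$ the sum on the left is $\mathbb E\langle z,\Psi_1y\rangle$.

We approximate $\Psi_1$ using noise operators, a device of Pisier [1980]. Let $O_\rho$ be the Ornstein–Uhlenbeck operator. It is an averaging operator and multiplies chaos $k$ by $\rho^k$. Apply $(O_\rho-O_{-\rho})/(2\rho)$ to $\Psi$ in each of its at most $r-1$ noises, and call the result $\Psi'$. Then

$$\|\Psi'\|_{\rm op}\le\rho^{1-r}\beta,\qquad\mathbb E\|\Psi'-\Psi_1\|^2_{\rm HS}\le\rho^4.$$

The vector $z$ is isotropic and independent of these noises. Hence $|\mathbb E\langle z,(\Psi_1-\Psi')y\rangle|\le\rho^2(\mathbb E\|y\|^2)^{1/2}$.

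Finally, $\Psi'y$ is $\mathcal G^J_t$-measurable. In $\mathbb E\langle z,\Psi'y\rangle$ we may therefore replace $z$ by $\mathbb E[z\mid\mathcal G^J_t]$, whose mean square is $\operatorname{tr}(\Pi G^t_J)$. Cauchy–Schwarz finishes the proof. ∎

### 4.2 Decomposition of Tensors by Rank

This section is linear algebra. A tensor can be read as a matrix across any cut of its factors, and we sort tensors by the approximate ranks of these matrices. Passing to a limit makes the sorting exact.

#### 4.2.1 Rank Exponents

Fix a nonempty finite set $J_*$, and let $\Omega=J_*\cup\{0\}$. Consider a sequence of tensor products of Hilbert spaces indexed by $\Omega$. Factor $0$ is $\mathbb R^N$, and $N\to\infty$ along the sequence. We suppress the sequence index and take limits along a free ultrafilter. Let $\mathfrak h$ be the ultraproduct, that is, the Hilbert space of bounded sequences modulo those whose norm tends to zero.

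For $T\subseteq\Omega$, bounded sequences of operators on the factors in $T$ act on $\mathfrak h$. Let $\mathcal A_T$ be the strong closure of this algebra. Algebras of disjoint sets commute. The projections in $\mathcal A_T$ are closed under complements, intersections and closed spans.

Let $\mathfrak L_T(t)$ be the closure of the subspace of vectors that have a representative of rank at most $N^a$ across the cut $T\mid\Omega\setminus T$, for some $a<t$. For a representative $v$, let $v^{\le a}$ be the part of its singular value decomposition across this cut with squared singular values at least $N^{-a}$. Its rank is at most $\|v\|^2N^a$. If $u$ has rank at most $N^{a'}$ with $a'<a$, then

$$|\langle u,v-v^{\le a}\rangle|\le\|u\|N^{(a'-a)/2}\to0 .$$

Consequently,

$$[\mathfrak L_T(t)]\,v=\lim_{a\uparrow t}v^{\le a}. \tag{4}$$

This projection belongs to $\mathcal A_T$. To see this, take finitely many vectors $v$ and some $a<t$. Let $Q$ project the factors in $T$ onto the sum of the supports there of the $v^{\le a}$. Then $Q$ maps $\mathfrak h$ into $\mathfrak L_T(t)$ and fixes each $v^{\le a}$. By (4), it approximates $[\mathfrak L_T(t)]$ on the given vectors as $a\uparrow t$.

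The increasing, left-continuous family $\mathfrak L_T(t)$ defines a projection-valued measure on $[0,\infty]$. We call it the *rank exponent* $H_T$ and write $\{H_T<t\}=\mathfrak L_T(t)$. It has the following properties.

* $H_T=H_{\Omega\setminus T}$, so its projections lie in $\mathcal A_T\cap\mathcal A_{\Omega\setminus T}$.
* $H_{J_*}\le1$, since factor $0$ has dimension $N$.
* Exponents of nested sets commute. For such sets, notation like $\{H_T\le H_{T'}\}$ denotes a joint spectral subspace.
* By (4), $v\in\{H_T<t\}$ implies $v=v^{\le t}$, and $v\in\{H_T\ge t\}$ implies $v^{\le a}=0$ for $a<t$.

We never assume that exponents of crossing sets commute. The next lemma takes the place of that. It is a subspace form of the weak monotonicity of quantum entropy [Lieb and Ruskai, 1973], and its proof is close to that of the operator inequality of Lin et al. [2023].

**Lemma 4.** *For disjoint $I,T_1,T_2\subseteq\Omega$,*

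$$\{H_{I\cup T_1}<H_{T_1}\}\ \perp\ \{H_{I\cup T_2}\le H_{T_2},\ H_{I\cup T_2}<\infty\}.$$

*Proof.* By countable additivity, it is enough to show $u\perp v$ when

$$u\in\{H_{I\cup T_1}<a,\ H_{T_1}\ge a+4\delta\},\qquad v\in\{H_{I\cup T_2}<b,\ H_{T_2}\ge b-\delta\},$$

with $a,b$ finite and $\delta>0$.

Choose a representative of $u$ whose squared operator norm across $T_1$ is at most $N^{-a-3\delta}$. Then discard its squared singular values below $N^{-a}$ across $I\cup T_1$. This does not change $u$ in $\mathfrak h$. It is done by a projection on the complementary factors, so the first bound persists.

Let $P$ project onto the support of $u$ in the factors $I\cup T_1$. Then $P$ is at most $N^a$ times the Gram operator of $u$ on those factors. Taking the partial trace over $I$ gives $\|\operatorname{Tr}_IP\|\le N^{-3\delta}$. In the same way, $v=Qv$ for a projection $Q$ on $I\cup T_2$ with $\|\operatorname{Tr}_IQ\|\le N^{2\delta}$.

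Let $(p_i)$ and $(q_j)$ be orthonormal bases of the ranges of $P$ and $Q$. View them as maps from the factors $T_1$ and $T_2$, respectively, into the factors $I$. For $x=\sum_ip_i\otimes c_i$ and $x'=\sum_jq_j\otimes c'_j$,

$$|\langle x,x'\rangle|^2=\Big|\sum_{i,j}\langle p_ic_j',q_jc_i\rangle\Big|^2\le\sum_{i,j}\|p_ic'_j\|^2\sum_{i,j}\|q_jc_i\|^2\le\|\operatorname{Tr}_IP\|\,\|\operatorname{Tr}_IQ\|\,\|x\|^2\|x'\|^2 .$$

Thus $\|PQ\|\le N^{-\delta/2}\to0$. ∎

#### 4.2.2 Blocks and Partitions

For $\ell\in J\subseteq J_*$, define

$$\mathfrak S_J=\bigcap_{J\subseteq T\subseteq J_*}\{H_J\le H_T\},\qquad\mathfrak R_{J,\ell}=\bigcap_{\ell\in T\subsetneq J}\{H_J<H_T\},\qquad\mathfrak R_J=\overline{\sum_{\ell\in J}\mathfrak R_{J,\ell}} .$$

On $\mathfrak S_J$, no superset of $J$ has smaller rank. On $\mathfrak R_{J,\ell}$, every proper subset that contains the *root* $\ell$ has larger rank. Note that $[\mathfrak S_J]\in\mathcal A_{\Omega\setminus J}$, while $[\mathfrak R_{J,\ell}]$ and $[\mathfrak R_J]$ lie in $\mathcal A_J$. Also $H_J\le1$ on $\mathfrak S_J$, and $\mathfrak S_{J_*}=\mathfrak R_{\{\ell\}}=\mathfrak h$.

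The next two lemmas adapt the uncrossing of minimum cuts [Gomory and Hu, 1961] to these subspaces. A set $T$ *splits* $J$ if it meets $J$ without containing it.

**Lemma 5.** *Let $T\subseteq J_*$.*

*(a) Suppose that $T$ splits $J$. Put $T'=T\cup J$ if $\ell\in T$, and $T'=T\setminus J$ otherwise. Then $\mathfrak R_{J,\ell}\perp\{H_T\le H_{T'},\,H_T<\infty\}$. Thus $H_{T'}\le H_T$ on $\mathfrak R_{J,\ell}$, strictly where $H_{T'}$ is finite.*

*(b) $\mathfrak S_J\subseteq\{H_{T\cap J}\le H_T\}$.*

*Proof.* Apply Lemma 4 with the following triples $(I,T_1,T_2)$. For (a) with $\ell\in T$, use $(J\setminus T,\ J\cap T,\ \Omega\setminus(J\cup T))$. For (a) with $\ell\notin T$, use $(J\cap T,\ J\setminus T,\ T\setminus J)$. For (b), use $(T\setminus J,\ T\cap J,\ \Omega\setminus(J\cup T))$. ∎

Let $\pi$ be a partition of a nonempty set $J_0\subseteq J_*$. Let $\mathfrak U_\pi$ be the intersection of the spaces $\{H_J\le H_I\}$, over blocks $J\in\pi$ and unions of blocks $I\supseteq J$. Define

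$$\mathfrak P_\pi=\mathfrak S_{J_0}\cap\mathfrak U_\pi\cap\bigcap_{J\in\pi}\mathfrak R_J. \tag{5}$$

If $I$ is a union of blocks, the projections of $H_I$ lie in $\mathcal A_{J_0}$, and also in $\mathcal A_{\Omega\setminus J}$ for every block $J$. Hence the projections onto the spaces intersected in (5) commute. For the same reason, $\mathfrak P_\pi$ is the closed span of its *rooted* versions, in which each $\mathfrak R_J$ is replaced by some $\mathfrak R_{J,\ell_J}$.

**Lemma 6.**

*(a) For $J\in\pi$, we have $[\mathfrak P_\pi]=Q\,[\mathfrak S_J][\mathfrak R_J]$ for a projection $Q\in\mathcal A_{\Omega\setminus J}$. Moreover, $\mathfrak P_\pi\subseteq\mathfrak S_J$.*

*(b) $\mathfrak S_{J_0}$ is the orthogonal sum of the $\mathfrak P_\pi$ over all partitions $\pi$ of $J_0$.*

*Proof.* (a) Let $Q$ project onto the intersection (5) with $\mathfrak R_J$ left out. Then $Q\in\mathcal A_{\Omega\setminus J}$ and $[\mathfrak P_\pi]=Q[\mathfrak R_J]$. It remains to show that $\operatorname{ran}Q\subseteq\mathfrak S_J$.

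Fix roots for the other blocks, and take $v$ in the corresponding rooted subspace of $\operatorname{ran}Q$. Let $J\subseteq T_0\subseteq J_*$ and $T_1=T_0\cap J_0$. Apply the replacement of Lemma 5(a) once for each block that the current set splits. This gives sets $T_1,\dots,T_k$, all containing $J$, and the last is a union of blocks. By Lemma 5, $v\in\{H_{T_{i+1}}\le H_{T_i}\}$ for all $i$. Also $v\in\{H_J\le H_{T_k}\}$, because $v\in\mathfrak U_\pi$. The three exponents $H_J,H_{T_i},H_{T_{i+1}}$ commute, so backward induction gives $v\in\{H_J\le H_{T_0}\}$.

(b) *Orthogonality.* Take rooted versions of $\mathfrak P_\pi$ and $\mathfrak P_{\pi'}$ with $\pi\ne\pi'$. By symmetry, assume that $\pi'$ does not refine $\pi$. Then some $J'\in\pi'$ is split by the block $J\in\pi$ that contains its root $\ell$. Lemma 5(a) gives $\mathfrak R_{J',\ell}\perp\mathfrak S_J$, and $\mathfrak P_\pi\subseteq\mathfrak S_J$ by part (a).

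*Spanning.* For a rooted partition $\pi$, let $\mathfrak Q=\mathfrak S_{J_0}\cap\bigcap_{J\in\pi}\mathfrak R_{J,\ell_J}$. We show by induction on the number of blocks that $\mathfrak Q$ lies in the sum of the spaces (5). The partition into singletons then gives the claim. The case of one block is immediate.

The projection $[\mathfrak Q]$ commutes with $H_I$ for every union of blocks $I$. So $\mathfrak Q$ is spanned by $\mathfrak Q\cap\mathfrak U_\pi\subseteq\mathfrak P_\pi$ and by the spaces $\mathfrak Q\cap\{H_I<H_J\}$ with $J\in\pi$ and $I\supsetneq J$.

Fix $J$, and treat these spaces by a second induction on $|I|$. Let $I'$ range over the unions of blocks with $J\subseteq I'\subsetneq I$. Each $H_{I'}$ commutes with $H_I$, $H_J$ and $[\mathfrak Q]$. Therefore $\mathfrak Q\cap\{H_I<H_J\}$ is spanned by subspaces of the spaces $\mathfrak Q\cap\{H_{I'}<H_J\}$, which are zero or already treated, together with

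$$\mathfrak Q'=\mathfrak Q\cap\bigcap_{I'}\{H_I<H_{I'}\}.$$

We claim that $\mathfrak Q'\subseteq\mathfrak R_{I,\ell_J}$. Take $v\in\mathfrak Q'$ and $\ell_J\in T_0\subsetneq I$. Uncross $T_0$ against the blocks as above. This gives $T_0,\dots,T_k\subseteq I$, where $T_k$ is a union of blocks containing $J$.

* If $T_k\ne I$, then $v\in\{H_I<H_{T_k}\}$ by the definition of $\mathfrak Q'$.
* If $T_k=I$, then $k\ge1$. Since $H_I$ is finite on $\mathfrak Q'$, Lemma 5(a) gives $v\in\{H_I<H_{T_{k-1}}\}$.

In both cases, backward induction with the commuting triples $H_I,H_{T_i},H_{T_{i+1}}$ gives $v\in\{H_I<H_{T_0}\}$. This proves the claim. Hence $\mathfrak Q'$ lies in the space $\mathfrak Q$ of the partition obtained by merging the blocks of $I$, which has fewer blocks. ∎

### 4.3 The Inverse Theorem

Fix $r$ and $\gamma$. For $M\ge\max\{S+d,2\}$, set

$$N=\lceil M^{1+\gamma}\rceil,\qquad\tau_j=M^{-\gamma(r+1)^{-j}},\qquad\widetilde G_J=G_J(\tau_{|J|}+G_J)^{-1}.$$

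Then $\tau_0=M^{-\gamma}$ and $\tau_{j-1}=\tau_j^{r+1}$. The operator $\widetilde G_J$ is a soft projection onto the directions of gain above $\tau_{|J|}$. We write "$\widetilde G\le\theta$ on $V$" if $\langle x,\widetilde Gx\rangle\le\theta\|x\|^2$ for all $x\in V$.

**Proposition 7.** *For every $\theta\in(0,1)$ there are $\theta'\in(0,\theta)$ and $M_0$, depending only on $r,\gamma,\theta$, such that the following holds for $M\ge M_0$. Let $\emptyset\ne J_*\subseteq\{1,\dots,r\}$. For $\emptyset\ne J\subsetneq J_*$, let $K_J\subseteq\mathcal H_J$ be finite-dimensional subspaces such that*

1. *$\widetilde G_J\le\theta'$ on $K_J^\perp$;*
2. *$K_T\otimes K_{J\setminus T}\subseteq K_J$ whenever $\emptyset\ne T\subsetneq J$.*

*Put $\mathcal P=\sum_{\emptyset\ne J\subsetneq J_*}K_J\otimes K_{J_*\setminus J}$. Then $\mathcal P^\perp$ has no $N$-dimensional subspace all of whose unit vectors satisfy $\langle x,\widetilde G_{J_*}x\rangle>\theta$.*

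*Proof.* Otherwise there is a sequence of counterexamples with the same $J_*$, with $\theta'\to0$ and $M\to\infty$. Put $j=|J_*|$.

**Step 1: a tensor far from the products.** Let $U$ be the spectral subspace of $G_{J_*}$ for $[\theta\tau_j/2,1]$. Then $\widetilde G_{J_*}\preceq[U]+(\theta/2)I$. So every unit vector $x$ in the offending subspace has $\|[U]x\|^2>\theta/2$. The image of that subspace under $[U]$ has dimension $N$. Each unit vector in the image has inner product above $\sqrt{\theta/2}$ with a unit vector of $\mathcal P^\perp$.

Take an orthonormal basis $a_1,\dots,a_N$ of the image, and put

$$\chi=N^{-1/2}\sum_ie_i\otimes a_i,\qquad\text{so that}\qquad\operatorname{dist}(\chi,\mathbb R^N\otimes\mathcal P)^2\ge\theta/2. \tag{6}$$

Since $a_i\in U$, we can write $a_i=G_{J_*}w_i$ with $\langle w_i,G_{J_*}w_i\rangle\le2/(\theta\tau_j)$. Regard $\chi$ as a unit vector in the space $\mathfrak h$ of Section 4.2. It lies in $\{H_{J_*}=1\}$. Fix $\delta>0$ so small that $\tau_jN^{3\delta}\to0$.

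**Step 2: a test for orthogonality.** Let $\emptyset\ne J\subseteq J_*$ and $t\in[0,1]$. Suppose that $v\in\{H_T\ge t\}$ whenever $J\subseteq T\subseteq J_*$. Suppose also that $v$ has a representative of norm at most $1$ whose support in $\mathcal H_J$ lies in the range of a finite-rank projection $\Pi$ with

$$N^{-t}\operatorname{tr}(\Pi G_J)\le2N^\delta\tau_{j-1}. \tag{7}$$

We claim that $\langle v,\chi\rangle=0$.

Contract the factors in $J_*\setminus J$ with their Gaussian noises. This turns $v$ into a random map $\mathbb R^N\to\operatorname{ran}\Pi$. Across every cut $T$ as above, $v$ is at distance $o(1)$ from a tensor of operator norm at most $N^{-(t-\delta)/2}$. Apply Lemma 8 of the appendix with $\kappa=N^{\delta/(2r)}$. It shows that clipping the singular values of the random map at $\beta=N^{-(t-2\delta)/2}$ changes the map by $o(1)$ in $L^2$.

Let $\Psi$ be the clipped map, and let $b_i$ be as in Lemma 3(c). Taking the multilinear component is an orthogonal projection that fixes the unclipped map. Hence $\sum_ie_i\otimes b_i$ also represents $v$. Lemma 3(c) with $\rho=\tau_j^{1/2}$ gives

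$$\Big|N^{-1/2}\sum_i\langle b_i,a_i\rangle\Big|\le\sqrt{\frac2{\theta\tau_j}}\Big(\tau_j^{(1-r)/2}\sqrt{2N^{3\delta}\tau_j^{r+1}}+\tau_j\Big)=O\Big(\sqrt{\tau_jN^{3\delta}}\Big)\to0 .$$

This proves the claim.

**Step 3: $\chi\perp\mathfrak R_{J_*}$.** Let $v=[\mathfrak R_{J_*,\ell}]\chi$. This projection commutes with $H_{J_*}$, so $v\in\{H_T\ge1\}$ whenever $\ell\in T\subseteq J_*$. Choose a finitely supported representative, and use Step 2 with $J=\{\ell\}$ and $t=1$. Condition (7) holds because Lemma 3(a) gives $N^{-1}\operatorname{tr}G_{\{\ell\}}\le2\tau_0$. Thus $\|v\|^2=\langle v,\chi\rangle=0$.

**Step 4: blocks of minimal rank lie in $K_J$.** Let $\emptyset\ne J\subsetneq J_*$. Let $\mathfrak K_J\subseteq\mathfrak h$ be the range of the projection in $\mathcal A_J$ given by the sequence $[K_J]$. We claim that

$$[\mathfrak S_J]\chi\in\mathfrak K_J. \tag{8}$$

Let $P\in\mathcal A_J$ be given by the spectral projections of $G_J$ for $[0,\tau_{|J|})$. For each $t\in\{0,\delta,2\delta,\dots\}$ with $t\le1$, put

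$$v=P\,[\{t\le H_J<t+\delta\}]\,[\mathfrak S_J]\chi .$$

The three projections commute. So $\|v\|^2=\langle v,\chi\rangle$, and $v\in\{H_T\ge t\}$ whenever $J\subseteq T\subseteq J_*$. The vector $v$ has a representative of rank at most $N^{t+\delta}$ across $J$, supported where $G_J\le\tau_{|J|}\le\tau_{j-1}$. Hence (7) holds and $v=0$.

Summing over $t$ gives $P[\mathfrak S_J]\chi=0$. Finally, $I-P\preceq2\widetilde G_J$, so assumption 1 gives $\|[K_J^\perp](I-P)\|^2\le2\theta'\to0$. This proves (8).

**Step 5: assembling the blocks.** We prove two statements by induction on $|J_0|$.

(i) If $\pi$ partitions $J_0\subseteq J_*$ into at least two blocks, then $[\mathfrak P_\pi]\chi\in\bigcap_{J\in\pi}\mathfrak K_J$.

(ii) If $J_0\ne J_*$, then $[\mathfrak S_{J_0}][\mathfrak R_{J_0}]\chi\in\mathfrak K_{J_0}$.

For (i), take $J\in\pi$ and write $[\mathfrak P_\pi]\chi=Q[\mathfrak S_J][\mathfrak R_J]\chi$ as in Lemma 6(a). Statement (ii) holds for $J$, and $Q$ commutes with $[\mathfrak K_J]$. This gives (i).

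For (ii), Lemma 6(b) gives

$$[\mathfrak S_{J_0}][\mathfrak R_{J_0}]\chi=[\mathfrak S_{J_0}]\chi-\sum_{|\pi|\ge2}[\mathfrak P_\pi]\chi. \tag{9}$$

The first term on the right lies in $\mathfrak K_{J_0}$ by (8). The others do by (i) and assumption 2.

Now take $J_0=J_*$ in (9). The left side vanishes by Step 3. Thus $\chi=\sum_{|\pi|\ge2}[\mathfrak P_\pi]\chi$. By (i), each summand has a representative in $\mathbb R^N\otimes\bigotimes_{J\in\pi}K_J$, which is contained in $\mathbb R^N\otimes\mathcal P$. This contradicts (6). ∎

### 4.4 Proof of Theorem 1

Choose $\theta_r\in(0,1)$ and an integer $m$ such that

$$e^r\big(\sqrt{2\theta_r}+m^{-1/2}\big)\le\varepsilon/2. \tag{10}$$

For $j=r,\dots,1$, let $\theta_{j-1}$ be the number $\theta'$ that Proposition 7 gives for $\theta_j$. Let $M$ be the largest of $2$, $S+d$ and the resulting values of $M_0$.

**Invariant subspaces.** Put $K_\emptyset=\mathbb R$ and $\mathcal P_J=\sum_{\emptyset\ne T\subsetneq J}K_T\otimes K_{J\setminus T}$. By induction on $|J|$, we construct $K_J\supseteq\mathcal P_J$ such that

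$$\dim(K_J/\mathcal P_J)<N,\qquad\widetilde G_J\le\theta_{|J|}\text{ on }K_J^\perp,\qquad\Delta_\alpha K_J\subseteq K_{T(\alpha)}\ \text{ for all }\alpha. \tag{11}$$

Let $j=|J|$. The maps $\Delta_\alpha$ act factor by factor on a tensor product. The induction hypothesis therefore gives $\Delta_J\mathcal P_J\subseteq\mathcal P_J$, and $\Delta_\alpha\mathcal P_J\subseteq K_{T(\alpha)}$ when $T(\alpha)\ne J$. Hence $\mathcal X=\mathcal P_J^\perp$ is invariant under $Z=\Delta_J^*$ and contains

$$E=\sum_{T(\alpha)\ne J}\Delta_\alpha^*K_{T(\alpha)}^\perp .$$

Consider the quadratic form $Q(x)=\theta_j\|x\|^2-\langle x,\widetilde G_Jx\rangle$ on $\mathcal X$. The function $\lambda\mapsto\lambda/(\tau_j+\lambda)$ is operator monotone, and $\tau_{|T|}\le\tau_j$ for $T\subseteq J$. So Lemma 3(b) and the unitarity of $(\Delta_\alpha)_\alpha$ give

$$\widetilde G_J\preceq\sum_\alpha\Delta_\alpha^*\widetilde G_{T(\alpha)}\Delta_\alpha .$$

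Since $\theta_{|T|}\le\theta_j$, it follows that $Q(Zx+e)\ge Q(x)$ for all $x\in\mathcal X$ and $e\in E$.

By Proposition 7, $Q$ has no negative definite subspace of dimension $N$. Lemma 9 of the appendix gives a closed subspace $V\subseteq\mathcal X$ of codimension less than $N$, with $Q\ge0$ on $V$ and $ZV+E\subseteq V$. Its orthogonal complement in $\mathcal H_J$ is the required $K_J$.

**The bank.** Choose tensors $q$ that form a basis of $K_J$ modulo $\mathcal P_J$, and let $\phi^J_t$ list the variables $q[t]$. By induction, $k[t]$ is a polynomial of weighted degree $|J|$ in $(\phi^T_t)_{T\subseteq J}$ for every $k\in K_J$. Only proper subsets $T$ occur when $k\in\mathcal P_J$.

By (3) and (11), $\phi^J_t$ equals $F_J\phi^J_{t-1}$ plus a polynomial of weighted degree $|J|$ in the $W^\ell_t$ and the $\phi^T_{t-1}$ with $T\subsetneq J$. The matrix $F_J$ represents $\Delta_J$ on $K_J/\mathcal P_J$. Its powers tend to zero, so it is stable.

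The bank has to obtain the $W^\ell_t$ from its inputs. Add $\zeta_t$ to the first layer, using

$$\zeta_t=(A-BD^{-1}C)\zeta_{t-1}+BD^{-1}X_t,\qquad W_t=D^{-1}(X_t-C\zeta_{t-1}).$$

From independent standard noises $\xi^1_t,\dots,\xi^r_t$ with average $\bar\xi_t$, form $W^\ell_t=r^{-1/2}W_t+\xi^\ell_t-\bar\xi_t$. These have the required joint law with $W$.

Run $m$ replicas with independent noises $\xi$, and put all the $\phi^J$ with $|J|=j$ in layer $j$. The matrix of the first layer is block triangular with stable diagonal blocks. We obtain a bank (2) with at most $d+m2^rN\le c(S+d)^{1+\gamma}$ filters.

**The readout.** Abbreviate $\mathcal H_{\{1,\dots,j\}}$ to $\mathcal H_j$, and likewise for $K_j$ and $G_j$. For $k=(k_j)\in\bigoplus_{j=1}^r\mathcal H_j$, put

$$Lk=\mathbb E\Big[\sum_jk_j[0]\ \Big|\ W\Big]=\sum_jr^{-j/2}I_j(k_j).$$

Here $I_j$ is the multiple Wiener–Itô integral with respect to the past of $W$. The identity follows by pairing both sides with exponentials of linear forms in $W$. The map $L$ is a contraction.

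A centered task of degree at most $r$ has the form $v=\sum_jI_j(a_j)$ with symmetric $a_j$. The components of $u=L^*v$ are $u_j=j!\,r^{-j/2}a_j$, so

$$v=\sum_j\frac{r^j}{j!}\,Lu_j. \tag{12}$$

Let $Y$ have degree at most $r$. We may assume that it has mean $0$ and variance $1$. Choose $k\in K=\bigoplus_jK_j$ to minimize $\|Y-Lk\|_2^2+\|k\|^2/m$, and call the minimum $\mu\le1$. Read out the average of $\sum_jk_j[t]$ over the replicas. They are independent given $W$, so $\operatorname{err}_\phi(Y)\le\mu$.

Put $v=Y-Lk$ and $u=L^*v$. Optimality gives $[K]u=k/m$. Hence

$$\mathbb E[vY]=\mu,\qquad\|v\|_2^2\le\mu,\qquad\|[K]u\|\le m^{-1/2}.$$

Since $G_j\preceq2\widetilde G_j$, property (11) gives $\langle u_j,G_ju_j\rangle^{1/2}\le\sqrt{2\theta_r}+m^{-1/2}$. The pair $(s_t,R)$ is a function of $(W,R)$, so (12) gives

$$\mathbb E[v_t\mid s_t,R]=\sum_j\frac{r^j}{j!}\,\mathbb E[u_j[t]\mid s_t,R].$$

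By (10), the time average of $\|\mathbb E[v_t\mid s_t,R]\|_2$ is asymptotically at most $\varepsilon/2$. Now average the inequality

$$\mu=\mathbb E[v_tY_t]\le\|v\|_2\,\big\|Y_t-\mathbb E[Y_t\mid s_t,R]\big\|_2+\big\|\mathbb E[v_t\mid s_t,R]\big\|_2 .$$

We obtain

$$\mu\le\sqrt{\mu\operatorname{err}_s(Y)}+\frac\varepsilon2\le\frac{\mu+\operatorname{err}_s(Y)+\varepsilon}2,$$

and therefore $\operatorname{err}_\phi(Y)\le\mu\le\operatorname{err}_s(Y)+\varepsilon$. ∎

*Remark* 4. The readouts used above range over a bounded subset of a finite-dimensional space. The states depend continuously on the $F_j$ in every $L^q$ with $q<\infty$. At an arbitrarily small cost in $\varepsilon$, we may therefore perturb the $F_j$ to be diagonalizable. Each layer is then a bank of first-order autoregressive filters.

## 5 Conclusion

For stable and invertible Gaussian ARMA inputs and tasks of bounded degree or bounded average sensitivity, a few layers of linear filters match any finite-memory recurrent model up to a small additive error. The number of filters is almost linear in the model's memory plus the order of the input. A single layer, as in RPFB, cannot do this.

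Several questions remain. The proof does not give an efficient way to find the poles, and it makes no claim about poles drawn from a fixed distribution. It bounds the state, while the polynomial maps may have many more coefficients. We do not know whether the auxiliary noise or the factor $(S+d)^\gamma$ can be removed.

## A Auxiliary Results

### A.1 Gaussian Contractions of a Tensor

The next lemma is a fourth-moment relative of the iterated noncommutative Khintchine inequality [Haagerup and Pisier, 1993]. Let $v$ be a tensor with a left factor, a right factor and $k$ middle factors. For $T\subseteq\{1,\dots,k\}$, consider the cut that places $T$ on the left. Let $d_\beta(v;T)$ be the distance from $v$ to the tensors of operator norm at most $\beta$ across this cut. It is attained by clipping singular values. Let $v(x)$ be the random matrix obtained by contracting the middle factors with independent standard Gaussian sequences.

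**Lemma 8.** *There is a constant $c_k$ such that, for $\beta>0$ and $\kappa\ge1$,*

$$\mathbb E\,d_{\kappa^k\beta}(v(x))^2\le c_k\Big(\sum_Td_\beta(v;T)^2+\frac{\|v\|^2}{\kappa^2}\Big).$$

*Proof.* The case $k=0$ is trivial. Let $k=1$. Clipping across the cut $\emptyset$ is done by a contraction $Q_1$ on the left factor. Clipping across $\{1\}$ is done by a contraction $Q_2$ on the right factor. Thus $v'=Q_1Q_2v$ has operator norm at most $\beta$ across both cuts, and

$$\|v-v'\|\le d_\beta(v;\emptyset)+d_\beta(v;\{1\}).$$

Write $v'(x)=\sum_ix_iV_i$. The operators $\sum_iV_iV_i^*$ and $\sum_iV_i^*V_i$ have norm at most $\beta^2$ and trace at most $\|v\|^2$. By Wick's formula,

$$\mathbb E\operatorname{tr}\big[(v'(x)^*v'(x))^2\big]=\Big\|\sum_iV_i^*V_i\Big\|_{\rm HS}^2+\Big\|\sum_iV_iV_i^*\Big\|_{\rm HS}^2+\sum_{i,j}\operatorname{tr}\big[(V_i^*V_j)^2\big].$$

The last term is at most $\sum_{i,j}\|V_i^*V_j\|_{\rm HS}^2$, which equals the second. So the total is at most $3\beta^2\|v\|^2$, and $\mathbb E\,d_{\kappa\beta}(v'(x))^2\le3\|v\|^2/\kappa^2$. Since $\mathbb E\|(v-v')(x)\|^2_{\rm HS}=\|v-v'\|^2$, the case $k=1$ follows.

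For larger $k$, contract the last middle factor and apply the case $k=1$ to each cut of the remaining factors. Then apply the induction hypothesis conditionally, with $\kappa\beta$ in place of $\beta$. ∎

### A.2 Invariant Nonnegative Subspaces

With $E=0$, the next lemma is a form of the theorem of Pontryagin and Krein. We follow the argument of Fan [1963].

**Lemma 9.** *Let $Q$ be a bounded quadratic form on a real Hilbert space $\mathcal X$ with no negative definite subspace of dimension $N$. Let $Z$ be a bounded operator and $E$ a subspace such that $Q(Zx+e)\ge Q(x)$ for all $x\in\mathcal X$ and $e\in E$. Then there is a closed subspace $V$ of codimension less than $N$ with $Q\ge0$ on $V$ and $ZV+E\subseteq V$.*

*Proof.* Split $\mathcal X=\mathcal X_+\oplus\mathcal X_-$ spectrally, with projections $P_\pm$. Here $Q\ge0$ on $\mathcal X_+$, and $Q$ is negative definite on $\mathcal X_-$, so $\dim\mathcal X_-<N$. Let $\mathcal C$ be the set of linear maps $L:\mathcal X_+\to\mathcal X_-$ with $-Q(Lx)\le Q(x)$ for all $x$. It is convex, and compact under pointwise convergence.

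The graph $V_L$ of each $L\in\mathcal C$ is closed and nonnegative, and has codimension $\dim\mathcal X_-$. Every nonnegative subspace is contained in some $V_L$. Indeed, it is the graph of a contraction for the seminorms $\sqrt{\pm Q}$, defined on a subspace of $\mathcal X_+$. Such a contraction extends by orthogonal projection in the Hilbert space obtained from $(\mathcal X_+,\sqrt Q)$.

By hypothesis, $ZV_L+E$ is nonnegative. Hence

$$\Gamma(L)=\{L'\in\mathcal C:\ ZV_L+E\subseteq V_{L'}\}$$

is nonempty. It is defined by the equations

$$L'P_+(Zx+ZLx+e)=P_-(Zx+ZLx+e),\qquad x\in\mathcal X_+,\ e\in E.$$

They are affine in $L'$. They are jointly continuous in $(L,L')$, because $Lx$ ranges over a finite-dimensional space. Thus $\Gamma$ has convex values and a closed graph.

A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has nonempty convex values and a closed graph [Glicksberg, 1952]. Take $V=V_L$ with $L\in\Gamma(L)$. ∎
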